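# A short proof of Richter's stability theorem for the constant cost dynamic lot size model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uncapacitated dynamic lot size model with constant positive set-up and holding costs is considered. Richter determined the exact set of cost inputs for which a generalized solution, i.e. a full list of choices made by the Wagner–Whitin recursion, remains valid. His theorem is derived here from one identity and the fact that a recursion has only one solution. Necessity and sufficiency are obtained together, and no structural property of optimal plans is needed. The cost estimate for inputs outside the stability region, which Richter stated without proof, is also proved.

**Keywords:** Inventory, dynamic programming, sensitivity analysis

## 1. Introduction

This paper gives a short proof of the main theorem of Richter [4, Theorem 4]. For constant positive costs, that theorem says that the choices of the Wagner–Whitin algorithm [7] remain valid exactly when the ratio of set-up cost to holding cost lies in an explicit interval.

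The original proof starts from the monotonicity of the choices and deduces the monotonicity of the numbers of set-ups. It then obtains sufficiency by an induction with three cases, necessity by a separate contradiction, and the general statement by rescaling. Van Hoesel and Wagelmans [5,6] later studied the stability region of an optimal plan, which is in general a larger set.

The closest related work is the parametric shortest path method of Karp and Orlin [3]. A generalized solution is a shortest path tree, and Richter's quotients are, up to sign, the edge keys of that method. Young, Tarjan and Orlin [8, Sections 2.2–2.3] justify these keys for general directed graphs. They compare arbitrary paths with tree paths, remove degenerate paths, and reduce to a tree path followed by one edge. The same quotients arise from cost ranging in linear programming, once the reduced cost criterion for shortest paths has been established [1].

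The proof below needs no monotonicity, no comparison of paths, no separate converse and no quoted optimality criterion. Its ideas are classical. Identity (7) is a reduced cost computation, and testing a policy by inserting its costs into the optimality equation is a standard device of dynamic programming [2]. The contribution is only to show that Richter's full theorem follows in this way directly from the definitions, in one chain of equivalences. Sections 2 and 3 fix the notation, Section 4 contains the proof, and Section 5 treats inputs outside the region.

## 2. The lot size problem

Demands $d_1,\dots,d_T\ge 0$, a set-up cost $c>0$ and a holding cost $h>0$ per unit and period are given. As in [4], $d_1$ and $d_T$ are taken to be positive, since initial and final periods without demand can be dropped. The production quantities $x_t$ and stocks $y_t$ are to solve

$$c\sum_{t=1}^T \operatorname{sign}x_t+h\sum_{t=1}^T y_t\to\min, \tag{1}$$

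$$y_t=y_{t-1}+x_t-d_t,\quad x_t,y_t\ge0\quad(t=1,\dots,T),\qquad y_0=y_T=0. \tag{2}$$

The data $T=4$, $d=(1,4,0,1)$, $c=3$, $h=1$ will serve as an example. The optimal plan is $x=(1,5,0,0)$, with cost 8.

## 3. Generalized solutions

From now on the indices $k$ and $t$ range over

$$N=\{j-1: d_j>0\}\cup\{T\},$$

a set which contains 0. For $k<t$, a single lot covering the periods $k+1,\dots,t$ costs

$$c(k,t)=c+h\,w(k,t),\qquad\text{where}\quad w(k,t)=\sum_{j=k+1}^t (j-k-1)d_j .$$

Let $K=\{k(t)\}_{t>0}$ be any collection of indices with $k(t)<t$, and consider the two recursions

$$u_0=0,\qquad u_t=\min_{k<t}\{u_k+c(k,t)\}\quad(t>0), \tag{3}$$

$$u_0=0,\qquad u_t=u_{k(t)}+c(k(t),t)\quad(t>0). \tag{4}$$

Each expresses $u_t$ through earlier values, so **each has exactly one solution**.

The solution of (3), the Wagner–Whitin recursion, is denoted by $f$, and $f(k,t)$ stands for $f_k+c(k,t)$. Following [4], $K$ is called a *generalized solution*, or *valid*, for $(c,h)$ if $f_t=f(k(t),t)$ for all $t>0$. In other words, $K$ is valid if $f$ also solves (4). Ties in (3) may be broken arbitrarily. The *stability region* of $K$ is the set of positive cost inputs for which $K$ is valid.

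The plan of $K$ has one lot for the periods $k(T)+1,\dots,T$, one for $k(k(T))+1,\dots,k(T)$, and so on. By the theorem of Wagner and Whitin [7], $f_T$ is the minimum of (1)–(2), and the plan of a valid $K$ attains it. (Indices outside $N$ can be omitted because a lot started in a period without demand can be postponed.) The proofs in Section 4 do not use this fact.

In the example $N=\{0,1,3,4\}$ and

$$f_1=3,\qquad f_3=\min\{7,6\}=6,\qquad f_4=\min\{10,8,9\}=8,$$

so that $k(1)=0$ and $k(3)=k(4)=1$.

## 4. The stability region of a generalized solution

Let $K$ be valid for $(c,h)$. Its numbers of set-ups, written $c(t)$ in [4], are given by $n_0=0$ and $n_t=n_{k(t)}+1$. For $k<t$ with $n_k\ne n_{k(t)}$, put

$$r(k,t)=\frac{f(k,t)-f_t}{n_{k(t)}-n_k}.$$

Richter's bounds, taken over all such pairs, are

$$\mathrm{low}=\max\{r(k,t): n_k>n_{k(t)}\},\qquad \mathrm{up}=\min\{r(k,t): n_k<n_{k(t)}\}, \tag{5}$$

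with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. A prime on a symbol or formula number indicates that the inputs $(c',h')$ replace $(c,h)$, with $K$ unchanged.

**Theorem 1** (Richter). *Let $K$ be valid for $(c,h)$ and let $c',h'>0$. Then $K$ is valid for $(c',h')$ if and only if*

$$\frac{c+\mathrm{low}}{h}\le\frac{c'}{h'}\le\frac{c+\mathrm{up}}{h}. \tag{6}$$

**Proof.** Write $h'=\lambda h$ and $c'=\lambda(c+\delta)$, where $\lambda>0$. Then $c'(k,t)=\lambda(c(k,t)+\delta)$, and (6) reads $\mathrm{low}\le\delta\le\mathrm{up}$. Put $g_t=\lambda(f_t+\delta n_t)$. Since $n_t=n_{k(t)}+1$, all $k<t$ satisfy

$$g_k+c'(k,t)-g_t=\lambda\,\bigl[\,f(k,t)-f_t-\delta\,(n_{k(t)}-n_k)\,\bigr]. \tag{7}$$

The bracket vanishes for $k=k(t)$, and $g_0=0$. Thus $g$ is the unique solution of (4′), while $f'$ is the unique solution of (3′). Hence

$$K\text{ is valid for }(c',h')\iff f'=g\iff g\text{ solves }(3')\iff\text{no bracket in (7) is negative}.$$

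A bracket with $n_k=n_{k(t)}$ is nonnegative by (3). The others are nonnegative exactly when $\delta\ge r(k,t)$ for $n_k>n_{k(t)}$ and $\delta\le r(k,t)$ for $n_k<n_{k(t)}$. By (5), this means $\mathrm{low}\le\delta\le\mathrm{up}$. $\square$

The form of $w(k,t)$ played no part. The theorem therefore holds for recursion (3) with arbitrary real numbers $w(k,t)$, for which the monotonicity used in [4] can fail.

In the example $n_1=1$ and $n_3=n_4=2$, which gives $r(0,3)=1$, $r(0,4)=2$ and $r(3,4)=-1$. So $\mathrm{low}=-1$, $\mathrm{up}=1$, and the stability region is $2\le c'/h'\le4$.

The remaining assertions of [4, Section 4] now follow.

**Corollary.** *(i) If $K$ is valid for both $(c,h)$ and $(c',h')$, then*

$$f'_t=\frac{h'}{h}f_t+\Bigl(c'-\frac{h'}{h}c\Bigr)n_t,\qquad \frac{c'+\mathrm{low}'}{h'}=\frac{c+\mathrm{low}}{h},\qquad \frac{c'+\mathrm{up}'}{h'}=\frac{c+\mathrm{up}}{h}.$$

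*(ii) For fixed demands, the stability regions are finitely many convex cones which cover the open positive quadrant.*

**Proof.** (i) The first formula is $f'=g$. Inserting it in (7) and dividing by $n_{k(t)}-n_k$ gives $r'(k,t)=\lambda(r(k,t)-\delta)$. Hence $(c'+r'(k,t))/h'=(c+r(k,t))/h$, and (5) yields the other two formulae.

(ii) Condition (6) defines a convex cone. There are finitely many collections $K$, and every positive input has a valid one. $\square$

## 5. Approximation outside the stability region

If the new inputs violate (6), the old plan is still feasible, and its excess cost can be bounded. Let $\alpha=(c+\mathrm{low})/h$ and $\beta=(c+\mathrm{up})/h$, so that $\alpha\le c/h\le\beta$. The next estimate is stated without proof in [4, Theorem 5].

**Theorem 2.** *Let $K$ be valid for $(c,h)$ and let $c',h'>0$ violate (6). Put $e=c'/(\beta h')$ if $c'/h'>\beta$, and $e=\alpha h'/c'$ if $c'/h'<\alpha$. Then the plan of $K$ costs at most $e f'_T$ under $(c',h')$.*

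**Proof.** Let $F(s)$ be the cost of this plan and $\varphi(s)$ the minimal cost under the inputs $(s,h')$, where $s>0$. Since $e>1$, the form of (1) gives

$$F(s)\le F(es)\le eF(s),\qquad \varphi(s)\le\varphi(es)\le e\varphi(s).$$

By Theorem 1, $F(s)=\varphi(s)$ whenever $\alpha\le s/h'\le\beta$.

If $c'/h'>\beta$, take $s=\beta h'=c'/e$. Then $F(c')\le eF(s)=e\varphi(s)\le e\varphi(c')$.

If $c'/h'<\alpha$, take $s=\alpha h'=ec'$. Then $F(c')\le F(s)=\varphi(s)\le e\varphi(c')$.

In both cases $\varphi(c')=f'_T$ completes the proof. $\square$

For the example with $(c',h')=(6,1)$ the factor is $e=3/2$. The old plan then costs 14 and the new optimum is 13.
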